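\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\ox{\bar x}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\Lag{\mathcal L}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tilt}{tilt}

\title{Tilt Stability for Conic Programs under the Constant Rank Constraint Qualification Has No Pointbased Characterization of Any Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonlinear programs under the relaxed constant rank constraint qualification, Chieu, Trang and Yen computed the exact bound of tilt stability from first and second derivatives at the minimizer. We show that no result of this kind holds for second-order cone or semidefinite programs under the facial constant rank constraint qualification. For every $k\ge2$ we construct two second-order cone programs in at most $2k+16$ variables whose data agree to order $k$ at a common minimizer. At this point both satisfy the constant rank and Robinson qualifications and have a unique multiplier, but only one is tilt-stable. Consequently, programs over the powers of a symmetric cone admit a characterization of fixed order under these qualifications exactly when the cone is polyhedral. If exponential cones, or certain smooth positively curved cones, are also allowed, such a pair exists in $14$ variables with all derivatives equal. Under the same two qualifications, the necessary condition of the polyhedral theory remains valid.
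\end{abstract}

\noindent{\bf Keywords} Tilt stability $\cdot$ Pointbased characterization $\cdot$ Constant rank constraint qualification $\cdot$ Second-order cone program $\cdot$ Semidefinite program

\noindent{\bf Mathematics Subject Classification} 49J53 $\cdot$ 90C22 $\cdot$ 90C31 $\cdot$ 90C46

\section{Introduction}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if adding a small linear term to the objective leaves a locally unique minimizer that is a Lipschitz function of that term. Criteria for this property are of two kinds. Neighborhood criteria, such as the one of Chieu, Hien and Nghia \cite{CHN18}, hold very generally but examine all nearby points. Pointbased criteria in terms of the program data use only derivatives at the minimizer, and whether they exist depends on the constraint qualification.

For nonlinear programs (NLPs), a pointbased characterization under linear independence of the active gradients is due to Mordukhovich and Rockafellar \cite{MR12}. Gfrerer and Mordukhovich \cite[Theorem~7.7]{GM15} obtained one under Janin's constant rank constraint qualification (CRCQ) \cite{J84} with independent equality gradients. They also showed that second derivatives do not decide tilt stability under the Mangasarian--Fromovitz condition alone \cite[Section~8]{GM15}. Chieu, Trang and Yen \cite[Theorem~4.1]{CTY25} then proved the characterization, with the formula for the exact bound, under the relaxed CRCQ of \cite{MS11} and no other assumption on the constraints. In NLPs, therefore, constant rank is enough to make tilt stability a second-order property.

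For second-order cone programs (SOCPs), a pointbased characterization is known under nondegeneracy \cite{MOS14}. Benko, Gfrerer and Mordukhovich \cite{BGM19} treated a single Lorentz cone under metric subregularity, with an additional 2-regularity assumption for necessity in some cases. Results without nondegeneracy, under other additional assumptions, are given in \cite{LPB24} for a class of semidefinite programs and in \cite{MTW25} for composite problems. Meanwhile, Andreani et al.\ \cite{AHMRS23,AHMR23} restated the relaxed CRCQ in terms of faces and so carried it over to conic programs. Their condition retains a key ingredient of \cite{CTY25}: along critical directions, the second-order term does not depend on the multiplier. See \cite{CTY26} for a study of this condition for affine SOCPs. It is thus natural to ask whether the theorem of \cite{CTY25} extends to conic programs under this CRCQ, possibly with a more elaborate test or with derivatives of higher order.

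We show that it does not. All the programs in the following list satisfy both CRCQ and Robinson's constraint qualification at the reference point.
\begin{itemize}
\item For every $k\ge2$, derivatives up to order $k$ do not determine tilt stability of SOCPs with polynomial data in at most $2k+16$ variables. For tilt-stable minimizers they do not determine the exact bound within any constant factor (Theorem~\ref{thm:socp}).
\item If the exponential cone, or a certain three-dimensional cone with a smooth positively curved base, is used together with Lorentz cones, then the whole Taylor series of $C^\infty$ data does not determine tilt stability in $14$ variables (Theorem~\ref{thm:socp}).
\item For programs over the powers of a symmetric cone, some fixed order suffices if and only if the cone is polyhedral. No fixed order suffices for semidefinite programs (Theorem~\ref{thm:sym}).
\end{itemize}
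What does extend, under the same qualifications, is the necessity part of the theorem of \cite{CTY25}, and hence one inequality in its formula for the exact bound (Proposition~\ref{prop:nec}).

The idea of comparing two programs with equal derivatives comes from \cite{GM15}, whose example is the closest earlier result known to us. It concerns order two, and by the theorems just quoted no pair of NLPs of that kind can satisfy CRCQ. Keeping CRCQ is the main difficulty here. The condition prescribes a rank for each of a continuum of faces, on a single neighborhood, even for faces that the feasible set does not reach. Our device is a linear form in the constraint variables that vanishes to very high order along the boundary of the cones. Adding a monotone higher-order term to this form changes no rank, although the term is much larger than the form near one ray. Five further Lorentz cones convert this difference in size into a loss of tilt stability.

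Section~2 collects definitions and known results. Section~3 introduces the constraint systems and verifies the constraint qualifications. Section~4 computes the exact bounds of tilt stability, gives three examples and derives the results listed above. Section~5 states two open questions.

\section{Preliminaries}

Our notation follows \cite{RW98}. In particular, $\partial f$ is the limiting subdifferential, $\delta_\Gamma$ is the indicator function of $\Gamma$, and $A^*$ is the transpose of $A$. The subgradient graphical derivative is defined by declaring that $\zeta\in D\partial f(x,\xi)(d)$ when $(d,\zeta)$ is tangent to $\gph\partial f$ at $(x,\xi)$.

\begin{definition}[\cite{PR98,CHN18}]
A point $\ox$ is a {\it tilt-stable local minimizer} of $f:\R^n\to\R\cup\{\infty\}$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping
$$\xi\mapsto{\rm argmin}\{f(x)-\la\xi,x\ra\mid\|x-\ox\|\le\gamma\}$$
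is single-valued and $\kappa$-Lipschitz near $0$ and takes the value $\ox$ at $0$. The infimum of such $\kappa$ is the {\it exact bound} $\tilt(f,\ox)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~3.3]{CHN18}}]\label{thm:CHN}
Let $f$ be proper and lower semicontinuous with $0\in\partial f(\ox)$, and let $f$ be prox-regular and subdifferentially continuous at $\ox$ for $0$. Then $\ox$ is a tilt-stable local minimizer with modulus $\kappa$ if and only if $\la\zeta,d\ra\ge\kappa^{-1}\|d\|^2$ for all $\zeta\in D\partial f(x,\xi)(d)$, all $d\in\R^n$ and all $(x,\xi)\in\gph\partial f$ in some neighborhood of $(\ox,0)$.
\end{theorem}

We study the conic program
\begin{equation}\label{P}
\text{minimize}\quad\varphi(x)\quad\text{subject to}\quad x\in\Gamma:=\{x\in\R^n\mid G(x)\in\Theta\}
\end{equation}
at a point $\ox$ with $G(\ox)=0$. Here $\varphi$ and $G$ are $C^2$, and $\Theta$ is a pointed closed convex cone with nonempty interior. This is the reduced form in which the conic CRCQ is defined \cite{AHMR23}; for inequality constraints it means that the inactive ones have been deleted. Tilt stability for \eqref{P} refers to $f:=\varphi+\delta_\Gamma$.

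Put $\Theta^+:=\{\lambda\mid\la\lambda,X\ra\ge0\ \text{for all}\ X\in\Theta\}$ and $\Lag(x,\lambda):=\varphi(x)-\la\lambda,G(x)\ra$. The multiplier set and the critical cone are
$$\Lambda:=\{\lambda\in\Theta^+\mid\nabla_x\Lag(\ox,\lambda)=0\},\qquad
K:=\{d\mid\nabla G(\ox)d\in\Theta,\ \la\nabla\varphi(\ox),d\ra=0\},$$
and $\ox$ is {\it stationary} if $\Lambda\ne\emptyset$.

\begin{definition}
{\it Robinson's constraint qualification} (RCQ) holds at $\ox$ if $\nabla G(\ox)d\in{\rm int}\,\Theta$ for some $d$. The {\it constant rank constraint qualification} (CRCQ) holds at $\ox$ \cite[Definition~3.1]{AHMR23} if $\nabla G(\ox)^*\Theta^+$ is closed and there is a neighborhood $U$ of $\ox$ such that, for every face $F$ of $\Theta$, the dimension of $\nabla G(x)^*F^\perp$ is constant for $x\in U$.
\end{definition}

The dimension condition says equivalently that
\begin{equation}\label{ker}
\dim\{d\mid\nabla G(x)d\in\spn F\}\quad\text{does not depend on }x\in U.
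\end{equation}
Under RCQ there is $\gamma>0$ such that
\begin{equation}\label{bdd}
\|\nabla G(x)^*\lambda\|\ge\gamma\|\lambda\|\quad\text{for all }\lambda\in\Theta^+\text{ and all }x\text{ near }\ox,
\end{equation}
so the closedness requirement is automatic. Moreover, $f$ is then strongly amenable, hence prox-regular and subdifferentially continuous at $\ox$, and for $x\in\Gamma$ near $\ox$ we have
\begin{equation}\label{sub}
\partial f(x)=\{\nabla_x\Lag(x,\lambda)\mid\lambda\in\Theta^+,\ \la\lambda,G(x)\ra=0\};
\end{equation}
see \cite[Theorem~6.14 and Proposition~13.32]{RW98}.

For inequality constraints, the result whose limits we study reads as follows. The test subspace in the cited theorems equals $\spn K$ by \cite[Proposition~4.3]{GM15}.

\begin{theorem}[{\cite[Theorem~7.7]{GM15}, \cite[Theorem~4.1]{CTY25}}]\label{thm:NLP}
Let $\Theta$ be a nonnegative orthant, let CRCQ hold at $\ox$, and let $\lambda\in\Lambda$. Then $\ox$ is tilt-stable if and only if $\nabla^2_x\Lag(\ox,\lambda)$ is positive definite on $\spn K$. In that case, with $0/0:=0$,
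\begin{equation}\label{formula}
\tilt(f,\ox)=\sup_{d\in\spn K}\frac{\|d\|^2}{\la d,\nabla_x^2\Lag(\ox,\lambda)d\ra}.
\end{equation}
\end{theorem}

\begin{definition}
A class of programs \eqref{P} with stationary reference points admits a {\it pointbased characterization of order $k$} if the following holds. Whenever two of its members have the same $n$, $\Theta$ and $\ox$, and their data $(\varphi,G)$ have the same derivatives at $\ox$ up to order $k$, the point $\ox$ is tilt-stable for both or for neither.
\end{definition}

Nothing is required here about the form of the characterization. A negative result therefore excludes every test based on these derivatives.

\section{A Family of Conic Constraint Systems Satisfying CRCQ}

In this section we construct a linear conic system and a higher-order perturbation of it, and we show that both satisfy RCQ and CRCQ. Let
$$Q:=\{X\in\R^3\mid X_1\ge0,\ X_3\ge0,\ X_2^2\le X_1X_3\}.$$
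This is a rotated Lorentz cone, and also the cone of positive semidefinite $2\times2$ matrices. Its dual is $Q^+=\{\lambda\mid\lambda_1\ge0,\ \lambda_3\ge0,\ \lambda_2^2\le4\lambda_1\lambda_3\}$, and its proper faces are $\{0\}$ and the boundary rays.

The construction uses pointed closed convex cones $Q_0=Q,Q_1,\dots,Q_N$ in $\R^3$, a linear form $\rho(z)=\sum_{j=0}^N\rho_jz_j$, and a $C^\infty$ function $h:\R\to\R$. We put $J:=\{j\mid\rho_j\ne0\}$ and assume the following.
\begin{itemize}
\item[(H1)] For each $j$ there is $\psi_j:\R\to[0,\infty]$ such that $(1,s,z_j)\in Q_j$ if and only if $z_j\ge\psi_j(s)$. Its restriction to $[0,1]$ is finite and $C^1$, with $\psi_j(0)=\psi_j'(0)=0$.
\item[(H2)] The function $g:=\sum_j\rho_j\psi_j$ is positive on $(0,1]$, and $\sqrt g$ is Lipschitz on $[0,1]$.
\item[(H3)] There is a function $R:\R\to\R\setminus(-1,0]$ such that $\rho(z)=R(t)$ whenever, for every $j\in J$, the vector $(t,1,z_j)$ lies in the span of a proper face of $Q_j$.
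\item[(H4)] The function $h$ is nondecreasing, $h>0$ on $(0,\infty)$, and $h(0)=h'(0)=h''(0)=0$. For every $\eta>0$ we have $g(s)/h(\eta s)\to0$ as $s\downarrow0$.
\end{itemize}
Examples~\ref{ex:lor}--\ref{ex:smooth} provide such data.

Let $n:=2N+12$ and write
$$x=(t,y,z,\tilde z,\ a,u,\alpha,p,q,\ b,\beta,r),\qquad z,\tilde z\in\R^{N+1}.$$
We denote by $e_t,e_a,\dots$ the coordinate unit vectors. For $c\in\{0,1\}$ we use the abbreviation
\begin{equation}\label{v}
v:=u+\rho(z)+c\,h(y)
\end{equation}
and consider the constraints
\begin{align}
&(t,y,z_j)\in Q_j,\qquad(t,y,\tilde z_j)\in Q_j\qquad(j=0,\dots,N),\label{C1}\\
&(a,u,\alpha)\in Q,\qquad(b,v,\beta)\in Q,\label{C2}\\
&(p,a,u)\in Q,\qquad(q,p,u)\in Q,\qquad(r,b,v)\in Q,\label{C3}\\
&y\ge0,\qquad u-\rho(\tilde z)\ge0.\label{C4}
\end{align}
We write them as $G_c(x)\in\Theta$, where $\Theta$ is the product of the cones involved. The mapping $G_0$ is linear, $\nabla G_1(0)=G_0$, and $\nabla^2G_1(0)=0$. For $\mu\in\R$ put $w:=e_t+e_a-e_b$ and
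$$\varphi(x):=\ell(x)+\frac\mu2\|x\|^2-\frac12\la w,x\ra^2,\qquad
\ell(x):=\alpha+\beta+\sum_{j=0}^N(z_j+\tilde z_j).$$
Let $(P_c)$ be the program \eqref{P} with these data and $\ox=0$. Denote its feasible set by $\Gamma_c$, and put $f_c:=\varphi+\delta_{\Gamma_c}$.

We will use the following consequence of (H1):
\begin{equation}\label{nu}
\nu_j(s):=\big(s\psi_j'(s)-\psi_j(s),\,-\psi_j'(s),\,1\big)\in Q_j^+\qquad(0\le s<1).
\end{equation}
Indeed, $\psi_j$ is convex and nonnegative, so $\nu_j(s)$ is nonnegative on the points of $Q_j$ with positive first entry, and it vanishes at $X=(1,s,\psi_j(s))$. It remains to apply it to $X+\ve Y$ with $Y\in Q_j$ and small $\ve>0$.

\begin{lemma}\label{lem:mult}
For $c=0,1$, the program $(P_c)$ satisfies RCQ at $0$ and has exactly one multiplier $\bar\lambda$. It equals $(0,0,1)$ on each constraint in \eqref{C1}--\eqref{C2} and zero on the others. If $(x_k,\xi_k)\to(0,0)$ in $\gph\partial f_c$ and $\lambda^k$ represents $\xi_k$ as in \eqref{sub}, then $\lambda^k\to\bar\lambda$.
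\end{lemma}

\begin{proof}
Take $t=2$, $y=a=b=1$ and $z_j=\tilde z_j>2\psi_j(1/2)$. Next choose $u>|\rho(z)|$, then $\alpha,\beta,p,r$ large, and finally $q$ large. This gives $G_0(x)\in{\rm int}\,\Theta$, which is RCQ.

A multiplier is a vector $\lambda\in\Theta^+$ with $\ell=\la\lambda,G_0(\cdot)\ra$, and $\bar\lambda$ is one by \eqref{nu} with $s=0$. For uniqueness we compare coefficients. If $(\lambda_1,\lambda_2,\lambda_3)\in Q_j^+$, then $\lambda_1+\lambda_2s+\lambda_3\psi_j(s)\ge0$ on $[0,1]$. Hence $\lambda_1\ge0$, and $\lambda_2\ge0$ when $\lambda_1=0$. The coefficients of $t$ and then of $y$ thus show that the first two entries of all multipliers of \eqref{C1} vanish, as does the multiplier of $y\ge0$.

In $Q^+$, the equality $\lambda_1=0$ implies $\lambda_2=0$. So the coefficients of $q,p,a,r,b$, taken in this order, show that the first two entries of all multipliers of \eqref{C2}--\eqref{C3} vanish. The coefficient of $u$ is now the sum of the third entries for \eqref{C3} and the multiplier of $u-\rho(\tilde z)\ge0$. These four numbers are nonnegative, so they vanish. The coefficients of $z_j,\tilde z_j,\alpha,\beta$ then give $\lambda=\bar\lambda$.

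Finally, $\{\lambda^k\}$ is bounded by \eqref{bdd}, and each of its cluster points is a multiplier at $0$.
\end{proof}

\begin{theorem}\label{thm:crcq}
Under {\rm(H1)--(H4)}, both $(P_0)$ and $(P_1)$ satisfy CRCQ at $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mult} only \eqref{ker} has to be checked, and for the linear mapping $G_0$ it is trivial. For $G_1$ we take $U:=\{x\mid h'(y)<1\}$. At a point of $U$, the derivative of $G_1$ is the linear mapping obtained from \eqref{C1}--\eqref{C4} by putting $v=u+\rho(z)+\ve y$, where $\ve\in[0,1)$ is the value of $h'$ at that point. In the rest of the proof the letters $t,y,\dots$ denote coordinates of a direction.

Fix a face $F$ of $\Theta$. It is a product of faces, one for each constraint. Regard $v$ as an additional independent variable. Let $W\subset\R^{n+1}$ be the subspace on which the left-hand side of each constraint in \eqref{C1}--\eqref{C4} lies in the span of its face. Then $W$ does not depend on $\ve$, and the subspace in \eqref{ker} is isomorphic to $W\cap\ker E_\ve$, where
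$$E_\ve:=u+\rho(z)+\ve y-v.$$
If $y$ vanishes on $W$, this intersection does not depend on $\ve$. So suppose that $W$ contains a vector with $y=1$. We show that no $E_\ve$ with $\ve\in[0,1)$ vanishes on $W$. The dimension in question is then always $\dim W-1$.

If, for some $j\in J$, the face assigned to $(t,y,z_j)$ is all of $Q_j$, then the unit vector of $z_j$ lies in $W$, and $E_\ve$ takes the value $\rho_j\ne0$ on it. Assume therefore that all these faces are proper, and take a vector of $W$ with $y=1$. By (H3) it satisfies $\rho(z)=R(t)$. The two constraints involving $b,v,\beta,r$ involve no other variable, so we may replace these four coordinates by zero and stay in $W$.

{\it Case 1: the face assigned to $u-\rho(\tilde z)$ is $\R_+$.} We may also replace $a,u,\alpha,p,q$ by zero. On the resulting vector, $E_\ve=R(t)+\ve$.

{\it Case 2: for some $j\in J$, the face assigned to $(t,y,\tilde z_j)$ is $Q_j$.} We replace $a,u,\alpha,p,q$ by zero and change $\tilde z_j$ so that $\rho(\tilde z)=0$. The vector stays in $W$, and again $E_\ve=R(t)+\ve$.

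{\it Case 3: neither of the above.} Then $u=\rho(\tilde z)=R(t)$ by (H3), and $E_\ve=2R(t)+\ve$.

Since $R(t)>0$ or $R(t)\le-1$, while $0\le\ve<1$, the value of $E_\ve$ is nonzero in each case.
\end{proof}

\section{Limits of Pointbased Characterizations of Tilt Stability under CRCQ}

We begin with the part of Theorem~\ref{thm:NLP} that does not need polyhedrality. Its proof combines Theorem~\ref{thm:CHN} with feasible curves inside a face, as used for optimality conditions in \cite{AHMRS23,AHMR23}.

\begin{proposition}\label{prop:nec}
Let RCQ and CRCQ hold at a local minimizer $\ox$ of \eqref{P} that is tilt-stable with modulus $\kappa$. Then $\la d,\nabla_x^2\Lag(\ox,\lambda)d\ra\ge\kappa^{-1}\|d\|^2$ for all $d\in\spn K$ and all $\lambda\in\Lambda$. In particular, the inequality ``$\ge$'' holds in \eqref{formula}.
\end{proposition}

\begin{proof}
Put $A:=\nabla G(\ox)$, take $\bar d\in\ri K$, and let $F$ be the face of $\Theta$ with $A\bar d\in\ri F$. For small $\ve$ we have $\bar d\pm\ve d\in K$, whence $Ad\in\spn F$. Also $\la\lambda,A\bar d\ra=0$, whence $\lambda\in F^\perp$.

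By the constant rank theorem, $M:=G^{-1}(\spn F)$ is a $C^2$ manifold near $\ox$ whose tangent space at $\ox$ is $A^{-1}(\spn F)$. Along a curve in $M$ leaving $\ox$ with velocity $\bar d$, we find $x_k\to\ox$ with $G(x_k)\in\ri F$. Choose $d_k\to d$ tangent to $M$ at $x_k$. For $x\in M$ near $x_k$ we have $G(x)\in F$, so $\nabla_x\Lag(x,\lambda)\in\partial f(x)$ by \eqref{sub}. Therefore
$$\nabla^2_x\Lag(x_k,\lambda)d_k\in D\partial f\big(x_k,\nabla_x\Lag(x_k,\lambda)\big)(d_k).$$
Now apply Theorem~\ref{thm:CHN} and let $k\to\infty$.
\end{proof}

We return to the programs $(P_c)$ under (H1)--(H4). The next two lemmas give matching estimates for the monotonicity of $\partial f_c$.

\begin{lemma}\label{lem:low}
Let $(x_k,\xi_k)$ and $(x_k',\xi_k')$ tend to $(0,0)$ in $\gph\partial f_c$, with $x_k\ne x_k'$. Then
$$\liminf_{k\to\infty}\frac{\la\xi_k'-\xi_k,x_k'-x_k\ra}{\|x_k'-x_k\|^2}\ge\mu-2-c.$$
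\end{lemma}

\begin{proof}
We omit the index $k$, which is always taken large. In this proof a prime marks a quantity at the second point, $\Delta$ denotes the primed quantity minus the unprimed one, and $\delta:=\|\Delta x\|$. Let $\lambda,\lambda'$ represent $\xi,\xi'$ as in \eqref{sub}. Both tend to $\bar\lambda$ by Lemma~\ref{lem:mult}. Since $\nabla^2G_c(0)=0$, Taylor's formula and complementarity give
$$\la\lambda,\nabla G_c(x)\Delta x\ra=\la\lambda,G_c(x')\ra+o(\delta^2),\qquad
-\la\lambda',\nabla G_c(x')\Delta x\ra=\la\lambda',G_c(x)\ra+o(\delta^2).$$
Hence
\begin{equation}\label{id}
\la\Delta\xi,\Delta x\ra=\mu\delta^2-\la w,\Delta x\ra^2+S+o(\delta^2),\qquad
S:=\la\lambda,G_c(x')\ra+\la\lambda',G_c(x)\ra.
\end{equation}
Every constraint contributes a nonnegative amount to $S$. As $\|w\|^2=3$, this proves the lemma for $c=1$.

Let $c=0$, and suppose that the assertion fails. By \eqref{id}, along a subsequence we have $S=O(\delta^2)$ and $\Delta x/\delta\to d$, where $\|d\|=1$ and $\la w,d\ra^2>2$. Interchanging the two points if necessary, we get $d_t+d_a-d_b>\sqrt2$. Any two of these three summands add up to at most $\sqrt2$, so $d_t>0$, $d_a>0$ and $d_b<0$. In particular,
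\begin{equation}\label{signs}
t'>t\ge0,\qquad a'>a\ge0,\qquad b>b'\ge0.
\end{equation}
We derive two incompatible estimates for $\Delta v$.

{\it Step 1: slopes.} Let $X$ be one of the triples $(t,y,z_0)$, $(a,u,\alpha)$, $(b,v,\beta)$, and let $(\lambda_1,\lambda_2,\lambda_3)\to(0,0,1)$ be its multiplier. Call $\omega:=-\lambda_2/(2\lambda_3)\to0$ its slope. Since $\lambda_1\ge\lambda_3\omega^2$, we have
$$\lambda_1Y_1+\lambda_2Y_2+\lambda_3Y_3\ge\lambda_3(\omega^2Y_1-2\omega Y_2+Y_3)\ge0\quad\text{for all }Y\in Q.$$
For $Y=X$ the left-hand side is zero. So the positive semidefinite matrix corresponding to $X$ annihilates $(\omega,-1)$, that is, $X=X_1(1,\omega,\omega^2)$. Likewise $X'=X_1'(1,\omega',\omega'^2)$. Taking $Y=X'$, and then exchanging the two points, we obtain $(X_1+X_1')(\Delta\omega)^2\le2S$. Denoting the slopes of the three triples by $s,\sigma,\tau$, we thus have $y=st$, $u=\sigma a$, $v=\tau b$, the same relations with primes, and
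\begin{equation}\label{slopes}
\sqrt t\,|\Delta s|+\sqrt a\,|\Delta\sigma|+\sqrt{b'}\,|\Delta\tau|=O(\delta).
\end{equation}

{\it Step 2: the increment of $u$.} By \eqref{C3}, $a'^4\le p'^2u'^2\le q'u'^3=q'\sigma'^3a'^3$. As $a'>0$ and $0\le q'\le1$, it follows that $\sigma'>0$ and $a<a'\le\sigma'^3$. By \eqref{slopes}, $a|\Delta\sigma|=O(\sigma'^{3/2}\delta)$. Hence
\begin{equation}\label{du}
\Delta u=\sigma'\Delta a+a\Delta\sigma=(d_a+o(1))\,\sigma'\delta,\qquad\text{and so}\qquad 0\le u<u'\le\sigma'^4.
\end{equation}

{\it Step 3: the increment of $\rho(z)$.} The multipliers of \eqref{C1} have positive third entries. If $t=0$, then $y=0$, and complementarity gives $z=\tilde z=0$. If $t>0$, then $s\in[0,1]$ by \eqref{C4}, and complementarity gives $z_j=\tilde z_j=t\psi_j(s)$. In the latter case \eqref{C4} yields
\begin{equation}\label{rho}
0\le\rho(z)=tg(s)=\rho(\tilde z)\le u.
\end{equation}
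Since $t'>0$, the primed version of \eqref{rho} always holds. Thus $\Delta\rho(z)\ge0$ if $t=0$. If $t>0$, then $\Delta\rho(z)\ge t(g(s')-g(s))$ by \eqref{signs}. Moreover, by (H2) and \eqref{slopes}--\eqref{rho},
$$t|g(s')-g(s)|=\sqrt t\,\big|\sqrt{g(s')}-\sqrt{g(s)}\big|\,\big(\sqrt{tg(s')}+\sqrt{tg(s)}\big)
=O(\delta\sqrt{u'})=O(\sigma'^2\delta).$$
In both cases, \eqref{v} with $c=0$ and \eqref{du} give
\begin{equation}\label{dv}
\Delta v\ge(d_a+o(1))\,\sigma'\delta.
\end{equation}

{\it Step 4: the opposite estimate.} We have $v\ge0$ by \eqref{C3} and $b>0$ by \eqref{signs}, so $\tau\ge0$. Since $\Delta b<0$, \eqref{slopes} gives
$$\Delta v=\tau\Delta b+b'\Delta\tau\le b'|\Delta\tau|=O(\sqrt{b'}\,\delta).$$
By \eqref{C3}, \eqref{rho} and \eqref{du}, $b'^2\le r'v'\le2r'u'\le2r'\sigma'^4$. As $r'\to0$, we get $\sqrt{b'}=o(\sigma')$. Hence $\Delta v\le o(\sigma'\delta)$, which contradicts \eqref{dv}.
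\end{proof}

Step~4 relies on the inequality $v\le2u$. This is what the term $h(y)$ destroys, and the next lemma exploits the fact.

\begin{lemma}\label{lem:up}
There are $(x_k,\xi_k)\to(0,0)$ in $\gph\partial f_c$, $d_k\ne0$ and $\zeta_k\in D\partial f_c(x_k,\xi_k)(d_k)$ such that $\la\zeta_k,d_k\ra/\|d_k\|^2\to\mu-2-c$.
\end{lemma}

\begin{proof}
For small $\eta,s>0$ define the positive numbers
$$\hat u:=2\eta g(s),\qquad\hat v:=3\eta g(s)+c\,h(\eta s),$$
$$\hat p:=\tfrac12\sqrt{\eta\hat u},\qquad\hat a:=\tfrac12\sqrt{\hat p\hat u},\qquad
\hat b:=\tfrac12\sqrt{\eta\hat v},\qquad\sigma:=\hat u/\hat a.$$
For $\theta$ near $0$ let $x(\theta)$ be given by
\begin{align*}
&t=\eta+\theta,\qquad y=st,\qquad z_j=\tilde z_j=t\psi_j(s),\\
&a=\hat a+c\theta,\qquad u=\sigma a,\qquad\alpha=\sigma^2a,\qquad p=\hat p,\qquad q=r=\eta,\\
&b=\hat b-\theta,\qquad\beta=v^2/b.
\end{align*}
Here $v=\sigma a+tg(s)+c\,h(st)$ in accordance with \eqref{v}. Put $\tau:=v/b$. At $\theta=0$ we have $u=\hat u$ and $v=\hat v$, and the constraints \eqref{C3}--\eqref{C4} hold strictly. Hence $x(\theta)\in\Gamma_c$ for small $|\theta|$.

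Let $\lambda(\theta)$ be $\nu_j(s)$ on the two constraints with index $j$ in \eqref{C1}, let it be $(\sigma^2,-2\sigma,1)$ and $(\tau^2,-2\tau,1)$ on the two constraints in \eqref{C2}, and let it be zero elsewhere. Then $\lambda(\theta)\in\Theta^+$ is orthogonal to $G_c(x(\theta))$, so
$$\xi(\theta):=\nabla_x\Lag(x(\theta),\lambda(\theta))\in\partial f_c(x(\theta)).$$
From now on all quantities are evaluated at $\theta=0$, and a dot denotes the derivative in $\theta$. We have $\dot\xi\in D\partial f_c(x,\xi)(\dot x)$. The multiplier depends on $\theta$ only through $\tau$, and $\dot\tau=(\tau+\dot v)/\hat b$. Therefore
\begin{equation}\label{curv}
\la\dot\xi,\dot x\ra=\mu\|\dot x\|^2-\la w,\dot x\ra^2+\frac{2(\tau+\dot v)^2}{\hat b}+2c\,\tau s^2h''(\eta s).
\end{equation}

Fix $\eta$ and let $s\downarrow0$; the constants below may depend on $\eta$. Then $\hat u,\hat v\to0$, $\sigma=O(\hat u^{1/4})$ and $\tau=O(\hat v^{1/2})$. If $L$ bounds $|h''|$ on $[0,1]$, then integrating $(h'^2)'\le2Lh'$ gives $h'^2\le2Lh$ there. Hence
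$$\dot v=c\sigma+g(s)+c\,s\,h'(\eta s)=c\sigma+O(\hat v^{1/2}),$$
and consequently
$$\frac{(\tau+\dot v)^2}{\hat b}=O\big(\sqrt{\hat v}\big)+c\,O\big(\sqrt{\hat u/\hat v}\big)\to0,$$
because $\hat u/\hat v\to0$ for $c=1$ by (H4). So the last two terms of \eqref{curv} tend to zero. Since also $\dot\beta=2\tau\dot v+\tau^2\to0$, we have $\dot x\to e_t+ce_a-e_b$. Thus $\|\dot x\|^2\to2+c$, $\la w,\dot x\ra\to2+c$, and
$$\la\dot\xi,\dot x\ra/\|\dot x\|^2\to\mu-2-c.$$
In the same limit, $x\to x_\eta:=\eta(e_t+e_q+e_r)$, $\lambda\to\bar\lambda$ and $\nabla G_c(x)\to G_0$. Hence $\xi\to\nabla\varphi(x_\eta)-\nabla\varphi(0)$. It remains to take $\eta_k\downarrow0$ and, for each $k$, a sufficiently small $s_k$.
\end{proof}

We can now compute both exact bounds.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H4)} and let $c\in\{0,1\}$. At the origin, $(P_c)$ satisfies CRCQ and RCQ and has a unique multiplier. The origin is a tilt-stable local minimizer of $(P_c)$ if and only if $\mu>2+c$, and in that case
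$$\tilt(f_c,0)=\frac1{\mu-2-c}.$$
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:mult} together with Theorem~\ref{thm:crcq}. If the origin is tilt-stable with modulus $\kappa$, then $\kappa^{-1}\le\mu-2-c$ by Theorem~\ref{thm:CHN} and Lemma~\ref{lem:up}.

Conversely, let $0<\kappa^{-1}<\mu-2-c$. By Lemma~\ref{lem:low}, the inequality $\la\xi'-\xi,x'-x\ra\ge\kappa^{-1}\|x'-x\|^2$ holds for any two points of $\gph\partial f_c$ in some open neighborhood of $(0,0)$. Passing to tangent directions gives the condition in Theorem~\ref{thm:CHN}. So the origin is tilt-stable with modulus $\kappa$.
\end{proof}

\begin{remark}\label{rem:growth}
On $\Gamma_c$ we have $\ell\ge0$ and $a,b\ge0$, so $\la w,x\ra^2\le2\|x\|^2$ and $\varphi(x)\ge\frac{\mu-2}2\|x\|^2$. For $\mu>2$ the origin is therefore the unique global minimizer of both programs. The common critical cone contains $e_t$. It lies in $\{a=b=0\}$, since $\ell=0$ forces $\alpha=\beta=0$, then $u=v=0$, and then $a=b=0$. Hence the right-hand side of \eqref{formula} equals $1/(\mu-1)$ for both programs. In particular, for $2<\mu\le3$ the program $(P_1)$ passes the test of Theorem~\ref{thm:NLP} without being tilt-stable.
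\end{remark}

It remains to exhibit data satisfying (H1)--(H4).

\begin{example}[Lorentz cones]\label{ex:lor}
Let $m\ge3$ be odd, and put
$$N:=m,\qquad Q_j:=\{(t,y,z_j)\mid(t+jy,y,z_j)\in Q\},\qquad\rho_j:=(-1)^j\binom mj,\qquad h(y):=y^m.$$
Then (H1) holds with $\psi_j(s)=s^2/(1+js)$ for $1+js>0$ and $\psi_j(s)=\infty$ otherwise. The classical partial fraction expansion
\begin{equation}\label{pf}
\sum_{j=0}^m\frac{\rho_j}{t+j}=\frac{m!}{t(t+1)\cdots(t+m)},
\end{equation}
applied with $t=1/s$, gives
$$g(s)=\frac{m!\,s^{m+2}}{(1+s)(1+2s)\cdots(1+ms)}.$$
This implies (H2) and (H4).

If each $(t,1,z_j)$ lies in the span of a proper face of $Q_j$, then $(t+j)z_j=1$ for all $j$. So $t$ is not a pole of \eqref{pf}, and $\rho(z)$ equals the value of \eqref{pf}. We take this value as $R(t)$ and put $R:=1$ at the poles. Since $m+1$ is even, $R(t)>0$ for $t\notin[-m,0]$. If $-i-1<t<-i$ with $0\le i\le m-1$, then
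$$|t(t+1)\cdots(t+m)|\le(i+1)!\,(m-i)!=(m+1)!\Big/\binom{m+1}{i+1}\le m!,$$
so $|R(t)|\ge1$. This proves (H3).

Writing the constraints \eqref{C1} in terms of $Q$ is an invertible linear change in the image space, which affects neither RCQ nor CRCQ. So $(P_c)$ is an SOCP in $2m+12$ variables, with $2m+7$ three-dimensional Lorentz cones and two linear inequalities.
\end{example}

\begin{example}[The exponential cone]\label{ex:exp}
Let $N:=1$, $\rho(z):=z_1$ and
$$Q_1:={\rm cl}\,\{(t,y,z_1)\mid y>0,\ z_1\ge ye^{-t/y}\},\qquad
h(y):=\begin{cases}e^{-1/\sqrt y}&\text{if }y>0,\\0&\text{if }y\le0.\end{cases}$$
Here $g(s)=\psi_1(s)=se^{-1/s}$ for $s>0$, so (H1), (H2) and (H4) hold. Since $e^{-t}$ is strictly convex, a proper face of $Q_1$ either lies in $\{y=0\}$ or is the ray through a point $(t,1,e^{-t})$. Thus (H3) holds with $R(t)=e^{-t}$.
\end{example}

\begin{example}[A smooth cone]\label{ex:smooth}
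Let $N:=1$ and $\rho(z):=z_1-z_0$, and take $h$ as in Example~\ref{ex:exp}. Put
$$g(s):=\gamma s\,e^{-s^2-1/s^2}\quad(s\ne0),\qquad g(0):=0,\qquad\psi_1(s):=s^2+g(s),$$
where $\gamma>0$ is so small that $|g''|\le1$ on $\R$. Let $Q_1$ be the closed cone generated by $\{1\}\times{\rm epi}\,\psi_1$. Conditions (H1), (H2) and (H4) are immediate. Since $\psi_1''\ge1$, the nonzero proper faces of $Q_1$ are the rays through $(1,s,\psi_1(s))$ and through $(0,0,1)$. In the situation of (H3) we therefore have $t\ne0$ and $\rho(z)=tg(1/t)>0$, so (H3) holds.

The functions $g(s)$ and $g(1/s)$ both extend to $C^\infty$ functions that are flat at $0$. Hence $Q_1$ has contact of infinite order with $Q$ along the ray through $(0,0,1)$, and its compact bases are bounded by $C^\infty$ curves of positive curvature. In particular, $Q_1$ is $C^2$-cone reducible at every point.
\end{example}

\begin{theorem}\label{thm:socp}
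In each of the following cases there are two programs \eqref{P} with the same cone, the same convex quadratic objective and the same unique global minimizer $0$, at which both satisfy CRCQ and RCQ and have a unique multiplier. The first has a linear constraint mapping and is tilt-stable at $0$, whereas the second is not tilt-stable at $0$.
\begin{itemize}
\item[$(i)$] Given $k\ge2$, the programs are SOCPs in at most $2k+16$ variables, with polynomial constraint mappings that agree at $0$ up to order $k$.
\item[$(ii)$] The programs have $14$ variables and $C^\infty$ constraint mappings with the same Taylor series at $0$. Their cone is $Q^7\times Q_1^2\times\R_+^2$, where $Q_1$ can be either the exponential cone or the smooth cone of Example~\ref{ex:smooth}.
\end{itemize}
With another common quadratic objective, both programs are tilt-stable at $0$, and the ratio of their exact bounds is any prescribed number greater than one.
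\end{theorem}

\begin{proof}
For $(i)$ use Example~\ref{ex:lor} with the odd $m\in\{k+1,k+2\}$. For $(ii)$ use Example~\ref{ex:exp} or~\ref{ex:smooth}, in which all derivatives of $h$ vanish at $0$. Apply Theorem~\ref{thm:main} and Remark~\ref{rem:growth} with $\mu=3$, for which $\varphi$ is convex. For $\mu>3$ the ratio of the exact bounds is $(\mu-2)/(\mu-3)$, which takes every value in $(1,\infty)$.
\end{proof}

\begin{remark}
The first question raised in \cite[Section~5]{CTY25} asks for the limiting coderivative of the normal cone mapping under the relaxed CRCQ. For SOCPs under CRCQ and RCQ, no formula in derivatives of a fixed order can give it. Indeed, by \cite[Theorem~1.3]{PR98} and the coderivative sum rule, tilt stability of $(P_c)$ at $0$ is equivalent to positive definiteness of $\nabla^2\varphi(0)+D^*N_{\Gamma_c}(0,-\nabla\varphi(0))$. So these coderivatives differ for $c=0$ and $c=1$.
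\end{remark}

Our last result shows that, among symmetric cones, the polyhedral setting of \cite{CTY25} cannot be enlarged. We use the following standard facts about a Euclidean Jordan algebra $V$ with cone of squares $\mathcal C$; see \cite[Chapters~III and~IV]{FK94} and \cite{F06}. The span of each face of $\mathcal C$ is a subalgebra. The positive and negative parts of an element are polynomials in that element without constant term. Finally, either $\mathcal C$ is isomorphic to an orthant, or $V$ has a nonzero off-diagonal Peirce space and hence a subalgebra isomorphic to the algebra $\mathbb S^2$ of real symmetric $2\times2$ matrices.

\begin{theorem}\label{thm:sym}
Let $\mathcal C$ be a symmetric cone. Consider the programs \eqref{P} in which $\Theta$ is a finite Cartesian power of $\mathcal C$ and which satisfy CRCQ and RCQ at a stationary reference point. This class admits a pointbased characterization of some finite order if and only if $\mathcal C$ is polyhedral, and then order two suffices. The corresponding class of programs with a single semidefinite constraint of arbitrary size admits no pointbased characterization of finite order.
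\end{theorem}

\begin{proof}
The polyhedral case is Theorem~\ref{thm:NLP}. For the other assertions we first show that the two qualifications pass from a subalgebra to the whole algebra.

Let $\Theta$ be the cone of squares of a Euclidean Jordan algebra, and let $G$ take values in a subalgebra $B$ containing the unit. The cone of squares of $B$ is $B\cap\Theta$, and its interior in $B$ lies in ${\rm int}\,\Theta$. So RCQ for $B\cap\Theta$ implies RCQ for $\Theta$. Let $F$ be a face of $\Theta$. Then $B\cap\spn F$ is a subalgebra, so the positive and negative parts of its elements lie in $B\cap\spn F\cap\Theta=B\cap F$. Hence
$$B\cap\spn F=\spn(B\cap F).$$
Since $B\cap F$ is a face of $B\cap\Theta$, condition \eqref{ker} for $B\cap\Theta$ implies \eqref{ker} for $\Theta$.

The cone $Q^{2m+7}\times\R_+^2$ of Example~\ref{ex:lor} is the cone of squares of $B_0:=(\mathbb S^2)^{2m+7}\times\R^2$. Embed $B_0$ block-diagonally in $\mathbb S^{4m+16}$. With $\mu=3$, Theorem~\ref{thm:main} gives two semidefinite programs that agree to order $m-1$, only one of which is tilt-stable. As $m$ is arbitrarily large, the last assertion follows.

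Now let $\mathcal C$ be nonpolyhedral, with algebra $V$. Then $B_0$ embeds in $V^{2m+9}$, with each factor $\R$ mapped onto the span of a primitive idempotent. Adjoining the unit of $V^{2m+9}$ gives a subalgebra $B\cong B_0\times\R$. Add to $(P_0)$ and $(P_1)$ a new variable $x_0$, the constraint $x_0\ge0$ and the objective term $x_0^2/2$. This separate one-dimensional problem affects neither the qualifications nor, by Theorem~\ref{thm:CHN}, tilt stability. For $\mu=3$ we obtain two programs over $\mathcal C^{2m+9}$ that agree to order $m-1$, only one of which is tilt-stable.
\end{proof}

\section{Concluding Remarks}

Constant rank makes tilt stability a second-order property of NLPs, but this depends on polyhedrality. For conic programs under CRCQ and RCQ, the test of \cite{CTY25} is still necessary. Already for SOCPs, no test based on derivatives of a fixed order is both necessary and sufficient. Two questions are left open.

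1. In Example~\ref{ex:lor} the required order grows linearly with the number of variables. For SOCPs of a fixed size under CRCQ, is tilt stability determined by finitely many derivatives? Examples~\ref{ex:exp} and~\ref{ex:smooth} show that this fails for other cones.

2. As in \cite{CTY25}, we have imposed the qualification at the reference point only. In the conic case it need not persist at nearby feasible points \cite[Proposition~3.3]{CTY26}, and we do not claim that it does in our examples. Is there a pointbased characterization for SOCPs that satisfy CRCQ at all nearby feasible points?

\end{document}
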